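# Publishing Steady Anonymous Event Streams with Random Delays Alone, at the Accuracy of a Trusted Curator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Accurate private counting over time usually relies on a curator who adds correlated noise. We show that on an anonymous channel, independent random delays can replace the curator. Each device holds each event for a Pareto-distributed time and then sends an empty message. Suppose the event rate stays within constant factors, including during a warm-up period. Then the published times hide any additional event with $(\varepsilon,\delta)$ privacy, even from an adversary who knows all other event times. For fixed $\varepsilon,\delta$ and a known horizon of $n$ events, counts are available in real time with mean squared error $O(\log^2 n)$. For small $\delta$, no trusted curator achieves a better order. Our main theorem gives the leading constant. On streams of asymptotically constant rate, the error matches that of the best central Gaussian matrix mechanism up to a factor $1+o(1)$. With a public periodic heartbeat added, the same holds for every binary stream. In contrast, Laplace perturbation of timestamps at any scale has mean squared error $\Omega(n^{2/3})$ under this privacy requirement.**

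## I. Introduction

Sensors report check-ins, connections and app launches at arbitrary moments. Even without user identifiers, the time of a report can confirm that a suspected event took place. An analyst, on the other hand, usually needs only the number of events in a time range.

Ding, Ghosh, Sarkar and Gao [5] asked for mechanisms that suit this setting. These should run on the devices, need no synchronous rounds, and avoid the build-up of noise over time. They proposed two. The first hides the existence of an event by deleting real events and inserting Poisson fake events. The variance of its range counts still grows linearly with the range. The second adds Laplace noise to timestamps, and is meant to protect timing and order only.

Much better accuracy is possible with a trusted curator and synchronous rounds. Over $n$ rounds, the best Gaussian matrix mechanisms release running counts with mean squared error

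$$(1+o(1))\,\frac{\log^2 n}{\pi^2\mu^2},\tag{1}$$

where $\mu$ is the Gaussian privacy parameter and logarithms are natural [10], [13]. Their noise is correlated across all time scales, which appears to require coordination. We show that independent devices can produce such noise by waiting.

**Our Contributions.** We study the mechanism that delays each event by an independent time $\xi$ with $P(\xi>x)=1/(1+x)$, and publishes only the unlabeled times.

1) *Delays hide existence.* It suffices that $O(\varepsilon^{-2}\log(1/\delta)\log n)$ other events arrive steadily per median delay (Theorem 1). A range can be counted as soon as it ends, without waiting for pending events (Theorem 2).

2) *Delays attain the curator's constant.* Our main result, Theorem 3, shows that $\log n/(\pi^2\mu^2)$ events per median delay give asymptotically the privacy of the Gaussian mechanism with parameter $\mu$. With heartbeats, this yields the error (1) on every binary stream (Corollary 1). On the Poisson streams modeled in [5], no heartbeats or other fake events are needed (Corollary 2).

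3) *Laplace noise cannot do this.* At any scale that hides existence, it has mean squared error $\Omega(n^{2/3})$ (Theorem 4).

The intuition is that an extra message can be explained as the late message of another event. That event's own message can be explained by a third event, and so on, until the unexplained message lies beyond the horizon. With Pareto delays, each explanation can double the distance covered at a constant cost.

## II. Statistical Privacy and the Publishing Model

### A. Differential Privacy

For probability laws $P,P'$, let $D_\varepsilon(P,P')$ be the least $\delta$ such that $P(A)\le e^\varepsilon P'(A)+\delta$ and $P'(A)\le e^\varepsilon P(A)+\delta$ for all events $A$.

**Definition 1.** *A mechanism is $(\varepsilon,\delta)$-differentially private if its output laws on neighboring inputs satisfy $D_\varepsilon\le\delta$.*

The Gaussian mechanism with parameter $\mu$ has the privacy curve $\delta_\mu(\varepsilon)=D_\varepsilon(\mathcal N(0,1),\mathcal N(\mu,1))$ [6]. This is continuous and increasing in $\mu$.

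We use the following standard facts. The quantity $D_\varepsilon$ is jointly convex and does not increase under post-processing. Changing each law by at most $\tau$ in total variation (TV) changes it by at most $(1+e^\varepsilon)\tau$. The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is also jointly convex and does not increase under post-processing. It is subadditive on products, and $\mathrm{TV}^2\le H^2\le\min(2\,\mathrm{TV},\chi^2)$.

### B. Model

The unit of time is the median delay. A stream $X$ is a finite multiset of times in $[-T,T]$, chosen independently of the mechanism's randomness. We protect events in $[0,T]$ and call $[-T,0)$ the warm-up. We write $X(I)$ for the number of events in $I$, and $X+t$ for the stream with an extra *target* event at time $t$.

**Definition 2.** *A stream is $(\lambda,\beta)$-crowded if $X(I)\ge\lambda(|I|-\beta)$ for every interval $I\subseteq[-T,T]$. It is $(\Lambda,\beta)$-bounded if $X(I)\le\Lambda(|I|+\beta)$ for every interval $I$.*

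The designer controls $\lambda$, since doubling the physical delays doubles it. A stream is *steady* if both conditions hold with $\beta$ and $\Lambda/\lambda$ bounded. Any stream can be made crowded by adding *heartbeats*, which are dummy events at public periodic times.

**Utility.** As in [5], utility is the accuracy of range counts $X(I)$. We require the estimate to be available at the right endpoint of $I$.

### C. Adversary Model

The adversary knows $X$ and $t$ and sees all publication times up to $T$. It must distinguish $X$ from $X+t$. It cannot link messages to devices or see their random delays. Some devices may be corrupt, provided that the events of the honest devices form a crowded stream.

By convexity, our bounds give approximate Pufferfish privacy [16] for the pair "the target occurred at $t$" and "the target did not occur". This holds for every prior under which the other events are crowded and independent of the secret. Applying the bound twice protects any two possible times of the target, with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$.

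## III. Privacy Mechanism

### A. Problem 1: Hiding an Event Using Only Delays

**Mechanism 1:** For each event $s$, independently draw $\xi_s$ with density $f(x)=(1+x)^{-2}$ on $[0,\infty)$. Send an empty message at time $s+\xi_s$. The output $M(X)$ is the multiset of these times that are at most $T$.

We say that $s$ *lands* at $s+\xi_s$. Both privacy proofs use two observations.

First, events after $T$ do not affect the output. For $\lambda\ge1$ we may therefore append events at $T+i/\lambda$, $i\ge1$. With $b=\beta+1$, a crowded stream then satisfies:

$$\text{every interval of length }x+b\text{ in }[-T,\infty)\text{ has at least }\lambda x\text{ events.}\tag{2}$$

Second, suppose a weighted sum of probability laws has density at most $f(\cdot-s)$. Then $s$ can be simulated by choosing one of these laws with probability equal to its weight, and a residual law otherwise. We call the choice its *role*. Roles are independent across events.

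**Theorem 1.** *For each $\beta\ge0$ there is a constant $C$ with the following property. Let $T\ge\beta+2$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\lambda\ge C\varepsilon^{-2}\log(1/\delta)\log T$. Then $D_\varepsilon(M(X+t),M(X))\le\delta$ for every $(\lambda,\beta)$-crowded $X$ and every $t\in[0,T]$.*

*Proof.* We use a causal, quantitative form of a construction of Peres and Sly [18, Theorem 3.1].

Condition on the integer part of the target's delay. Its landing law $\nu_0$ is then supported on an interval $[y,y+1)$ with $y\ge0$, and has density at most 4. For $j\ge1$, let $\nu_j$ be uniform on $[y+2^{j-1},y+2^j)$. Let $J=O(\log T)$ be the least integer with $2^{J-1}>T$. Points drawn from $\nu_J$ are never observed.

For $1\le j\le J$, consider the events between $y-b-1$ and the left endpoint of the support of $\nu_{j-1}$. By (2), there are at least $\lambda2^{j-2}$ of them. Give each one role $j$ with probability $2^{-j}/(8(b+2)^2)$. An event in role $j$ lands according to $\nu_{j-1}$ or $\nu_j$, as decided by a fair coin.

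Role $j$ contributes density at most $4^{-j}/(2(b+2)^2)$. On its support, $f(\cdot-s)\ge4^{-j}/(b+2)^2$. Each point lies in the supports of at most two roles, so the roles are valid.

Put $k=\lfloor\lambda/(64(b+2)^2)\rfloor$. By the Chernoff bound, every role has at least $k$ events, except with probability $Je^{-k/4}$. Condition on such an assignment. Keep $k$ events in each role, and condition on the landings of all other events of $X$.

Let $B_j\sim\mathrm{Bin}(k,1/2)$ count the kept events of role $j$ that choose $\nu_{j-1}$. The remaining output consists of $B_1$ points from $\nu_0$, and $k-B_j+B_{j+1}$ points from $\nu_j$ for $1\le j<J$. Increasing every $B_j$ by one has exactly the effect of adding the target. It therefore suffices to compare $B$ with $B+(1,\dots,1)$. The two directions are symmetric under $x\mapsto k+1-x$.

The privacy loss is $\sum_j\log\frac{k-B_j+1}{B_j}$. Except with probability $2Je^{-k/8}$, all $B_j$ lie in $[k/4,3k/4]$. The loss is then at most $4J/k+\sum_j\psi(B_j)$, where $\psi(x)=\log\frac{k-x}{x}$ with $x$ clamped to that interval. The function $\psi$ is odd about $k/2$ and is $(6/k)$-Lipschitz. For $k\ge8J/\varepsilon$, McDiarmid's inequality for the $Jk$ coins gives

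$$D_\varepsilon\le3Je^{-k/8}+e^{-\varepsilon^2k/(72J)}.$$

This is at most $\delta$ when $C$ is large. □

**Utility analysis: range counting in real time.** The number of messages in a range is a biased estimate, because some events are still pending. The next lemma lets us remove the bias using past messages only.

**Lemma 1.** *There is a random variable $\zeta>0$, independent of the delay $\xi$, such that $\xi+\zeta$ has density $2f+f'$ on $(0,\infty)$. Moreover, $P(\zeta>x)\le2/(1+x)$.*

*Proof.* The Laplace transform of $f$ is $F(z)=\int_0^\infty\frac{\theta e^{-\theta}}{\theta+z}\,d\theta$, which is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [20, Theorem 7.3]. In particular,

$$1/F(z)=a_0+a_1z+\int_{(0,\infty)}(1-e^{-zx})\,\omega(dx)$$

with $a_0,a_1\ge0$ and a nonnegative measure $\omega$. We have $F(0)=1$, and $1/F(z)=z+2+o(1)$ as $z\to\infty$. Hence $a_0=a_1=1$ and $\omega$ has mass 1.

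The transform of $f'$ is $zF(z)-1$, so multiplying the display by $F$ gives $f*\omega=2f+f'$. Take $\zeta\sim\omega$. Since $f'\le0$, we get $P(\zeta>x)\le P(\xi+\zeta>x)\le2/(1+x)$. □

Given a range $I=(u,v]$ with $v\le T$ and a width $0<w\le1$, the analyst proceeds as follows.

1) Let $g$ be the average of the indicators of $(u-z,v-z]$ over $z\in[0,w]$.
2) Let $h(y)=2g(y)-g'(y)-\mathbb E\,g(y+\zeta)$.
3) Return $\widehat X(I)=\sum_{y\in M(X)}h(y)$.

The function $h$ vanishes after $v$, so the estimate is available at time $v$. Also $|h|\le4/w$. Let $X_w$ be the number of events in $(u-w,u]\cup(v-w,v]$.

**Theorem 2.** *If $X$ is $(\Lambda,\beta)$-bounded, the root mean squared error of $\widehat X(I)$ is at most*

$$\sqrt{2\Lambda\log(1+|I|)}+8\sqrt{\Lambda(1+\beta)/w}+X_w.$$

*For a running count, where $u$ precedes all events, the factor 2 can be omitted.*

*Proof.* Integration by parts and Lemma 1 give

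$$\mathbb E\,h(s+\xi)=g(s)+\int_0^\infty g(s+x)\,(2f+f'-f*\omega)(x)\,dx=g(s).$$

So the bias is at most $X_w$. We bound the standard deviations due to $g$ and $h-g$ separately.

For an interval $I'$ of length $|I|$,

$$\sum_s\mathrm{Var}\,\mathbf 1_{I'}(s+\xi)\le\mathbb E\,X\big(I'\,\triangle\,(I'-\xi)\big)\le2\Lambda\big(\mathbb E\min(\xi,|I|)+\beta\big).$$

Here $\mathbb E\min(\xi,|I|)=\log(1+|I|)$. For a running count, one of the two intervals in the symmetric difference has no events. By Minkowski's inequality, these bounds also hold for the average $g$.

Next, $\|g'\|_2\le\sqrt{2/w}$. An indicator differs at $y$ and $y+\zeta$ only if one of its endpoints lies between them. Lemma 1 thus gives $\|g-\mathbb E\,g(\cdot+\zeta)\|_2\le4$, and so $\|h-g\|_2\le6/\sqrt w$. Integrating over the level sets of $f$ shows that $\sum_sf(y-s)\le\Lambda(1+\beta)$ for all $y$. The variance due to $h-g$ is therefore at most $36\Lambda(1+\beta)/w$. Adding the bounds proves the theorem. □

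For a steady stream and fixed $\varepsilon,\delta$, take $\lambda=\Theta(\log T)$ and $w=1$. Theorems 1 and 2 then give mean squared error $O(\log^2T)$ for every range.

### B. Problem 2: Attaining the Gaussian Constant

Theorem 1 uses one chain of explanations and reveals most of the randomness to the adversary. To reach the constant in (1), we must use almost all of it.

**Theorem 3.** *Fix $\mu>0$, $\beta\ge0$ and $\varepsilon\ge0$, and let $\lambda\ge\log T/(\pi^2\mu^2)$. As $T\to\infty$,*

$$D_\varepsilon\big(M(X+t),M(X)\big)\le\delta_\mu(\varepsilon)+o(1),$$

*uniformly over all $(\lambda,\beta)$-crowded streams $X$ and all $t\in[0,T]$.*

The proof divides time into cells that grow geometrically away from the target. Long delays carry events between cells, and we hide the target along a random route of such jumps. The obstacle is that a jump leaves a gap in one cell and a surplus in another, and the adversary sees exact times. Lemma 2 shows that a gap and a surplus in the same cell cancel so well that all the cells together leak a vanishing amount.

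*Proof.* We may assume $\lambda=\log T/(\pi^2\mu^2)$. Extend the stream so that (2) holds, and translate it so that $t=0$. Property (2) is preserved. Letting the adversary observe until time $T$ in the new coordinates only helps it.

Fix $0<\eta<1/10$ and put $R=\lceil\eta^{-2}\rceil$. Until Step 6, the constants $c,C$ and the asymptotic notation may depend on $\eta,\mu,\beta,\varepsilon$, but not on $X$ or $t$.

**Step 1: Cells and edges.** Let $r_j=\lambda^3e^{\eta j}$, and let $J$ be the largest integer with $r_{J+1}\le T/4$. Then $J/\lambda\to\pi^2\mu^2/\eta$. The *cells* are

$$Q_*=[-r_0,r_0),\qquad Q_j^+=[r_j,r_{j+1}),\qquad Q_j^-=[-r_{j+1},-r_j)\qquad(0\le j\le J).$$

The *sink* is the unobserved interval $(T,2T]$. We place an *edge* between:

- any two cells whose indices differ by $d\in\{2,\dots,R\}$, whatever their signs;
- $Q_*$ and $Q_1^+$;
- each cell of index greater than $J-R$ and the sink.

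For an edge $e$, let $Q_e$ be its left end and $Q'_e$ its right end. They are at distance at least $c\lambda^3$. Let $\Delta_e$ be the diameter of their union, and put $\kappa_e=|Q_e||Q'_e|/\Delta_e^2\in[c,1]$. On edges of the first kind, $\kappa_e$ depends only on $d$ and on whether the signs agree ($+$) or differ ($-$):

$$\kappa_{d,+}=\frac{(e^\eta-1)^2e^{\eta d}}{(e^{\eta(d+1)}-1)^2},\qquad\kappa_{d,-}=\frac{(e^\eta-1)^2e^{\eta d}}{(e^{\eta(d+1)}+e^\eta)^2}.\tag{3}$$

Bisect each cell repeatedly until the pieces have length in $(\eta/2,\eta]$. The resulting intervals are the *nodes* of a binary tree of depth $O(\lambda)$, and the smallest are its *leaves*. Nodes of length in $(\sqrt\lambda/2,\sqrt\lambda]$ are called *blocks*. For large $T$, each cell has at least $\lambda^2$ blocks, and there are at most $\log_2\lambda$ levels below a block.

**Step 2: Roles.** We use two kinds of role.

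*Helpers.* For a non-root node $v$, take the interval of length $|v|+b$ that ends at the left endpoint of the parent of $v$. Each event in this interval becomes a helper of $v$ with probability $c_0/|v|$. A helper lands uniformly in $v$ or uniformly in its parent, as decided by a fair coin.

This role contributes density at most $c_0/|v|^2$. If it can send $s$ to $z$, then $0\le z-s\le3|v|+b$, so $|v|\ge c(1+z-s)$. For a given $z$, at most two nodes per level contribute. Summing a geometric series, we can choose $c_0>0$ so that all helper roles together use density at most $\eta f(z-s)$.

*Residents.* An event $s$ becomes a resident of a leaf $\ell\subseteq[s,s+1/\eta]$ with probability $(1-\eta)|\ell|\inf_{z\in\ell}f(z-s)$. Let $Q$ be the cell containing $\ell$. For each edge $e$ with $Q_e=Q$, the resident *jumps along* $e$ with probability

$$p_e=(1-2\eta)|Q'_e|/\Delta_e^2\le1/|Q|,$$

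and then lands uniformly in $Q'_e$. If it makes no jump, it lands uniformly in $\ell$.

Landings without a jump use density at most $(1-\eta)f(z-s)$, on $[s,s+1/\eta]$. Jumps land outside that interval. For a jump along $e$ we have $z-s\le\Delta_e+1/\eta$. Its density, conditional on the role, is therefore $(1-2\eta)/\Delta_e^2\le(1-\eta)f(z-s)$ for large $T$. Thus all the roles are valid.

An event in a block $K$, at distance more than $1/\eta$ from its right end, is a resident in $K$ with probability at least

$$(1-\eta)\int_\eta^{1/\eta-\eta}f(x+\eta)\,dx\ge1-4\eta.$$

By (2) and the Chernoff bound, $K$ has at least $\lceil(1-5\eta)\lambda|K|\rceil$ residents, except with probability $e^{-c\lambda^{3/2}}$. There are at most $T=e^{O(\lambda)}$ blocks, so this holds for all of them with probability $1-o(1)$.

Put $k=\lfloor c_0\lambda/2\rfloor$. A non-root node is *bad* if it has fewer than $k$ helpers, which has probability at most $e^{-c\lambda}$. Otherwise it is *good*. A block is *spoiled* if it intersects a bad node. Each block intersects $O(\lambda)$ nodes, and there are $O(\lambda)$ cells. By Markov's inequality, with probability $1-o(1)$ at most a fraction $\lambda^{-3}$ of the blocks of each cell is spoiled. Then $Q_*$, which has $O(\lambda^{5/2})$ blocks, has no bad node.

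Condition on roles with these properties. Select $k$ helpers for each good node and $\lceil(1-5\eta)\lambda|K|\rceil$ residents in each block $K$. Call them *active*. Condition on the landings of all other events of $X$. These landings are common to both hypotheses, so we omit them.

**Step 3: Reduction to counts.** Replace the jump indicators of each active resident by independent Poisson variables with means $p_e$. The standard Poisson coupling costs at most $(\sum_ep_e)^2$ per resident in TV. The total cost is at most $C\lambda\sum_Q|Q|^{-1}=o(1)$. The numbers $N_e$ of jumps along the edges are now independent Poisson variables, with means

$$a_e=(\alpha+o(1))\lambda\kappa_e,\qquad\alpha=(1-5\eta)(1-2\eta).$$

We describe the output by an integer count at each node, built as follows.

- Each active resident contributes 1 at its leaf.
- Each good node $v$ contributes $B_v\sim\mathrm{Bin}(k,1/2)$ at $v$, and $k-B_v$ at its parent.
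- Each *arrival* of a jump in a cell contributes 1 at a uniformly random leaf.
- Each *departure* from a cell contributes $-1$ at the leaf of a uniformly random active resident of that cell.

The output is obtained by placing that many independent uniform points in each node, with negative counts treated as zero. Given $N=(N_e)$, the cells are independent. Let $P_Q(U,V)$ be the law of the counts in cell $Q$ when it has $U$ arrivals and $V$ departures.

**Lemma 2.** *(a) Uniformly in $Q$ and $U,V\ge0$, we have $H^2\big(P_Q(U+1,V+1),P_Q(U,V)\big)=O(\lambda^{-2})$.*

*(b) Moving an extra unit from one leaf of $Q_*$ to another changes the law of the counts by $o(1)$ in TV.*

*Proof.* Condition on the common arrivals and departures. Let $\ell$ and $\ell'$ be the leaves of the additional arrival and departure. They are independent, and each lies in a uniformly random block. For each good node put

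$$\sigma_v=\mathbf 1\{\ell\subseteq v\}-\mathbf 1\{\ell'\subseteq v\}.$$

Except with probability $2\lambda^{-3}$, neither block is spoiled. In that case, replacing $B$ by $B+\sigma$ adds 1 at $\ell$ and subtracts 1 at $\ell'$. All other changes telescope to zero. It thus suffices to compare the laws of $B+\sigma$ and $B$.

Relative to $\mathrm{Bin}(k,1/2)$, the law of $B_v+1$ conditioned on $B_v<k$ has density

$$\rho^{+1}(x)=\frac{x}{(k-x+1)(1-2^{-k})}.$$

Put $\rho^{-1}(x)=\rho^{+1}(k-x)$ and $\rho^0=1$. Up to $O(\lambda2^{-k})$ in TV, the law of $B+\sigma$ has density $L=\mathbb E_\sigma\prod_v\rho^{\sigma_v}(B_v)$.

Write $\rho^{\pm1}=1\pm A+A'$, where $A$ is odd and $A'$ is even about $k/2$. They are centered and orthogonal. Put $u=2x/k-1$. For $|u|\le1/2$ we have $\rho^{+1}=1+2u+O(u^2+1/k)$. The other values of $u$ have probability at most $2e^{-k/8}$, and $\rho^{\pm1}\le2k$ everywhere. Hence $\mathbb EA^2=O(1/\lambda)$ and $\mathbb EA'^2=O(1/\lambda^2)$.

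Let $\sigma'$ be an independent copy of $\sigma$, and put $G=\sum_v|\sigma_v\sigma'_v|$. Then

$$\mathbb EL^2=\mathbb E\prod_v\big(1+\sigma_v\sigma'_v\,\mathbb EA^2+|\sigma_v\sigma'_v|\,\mathbb EA'^2\big)\le\mathbb E\,e^Y,$$

where $Y=\mathbb EA^2\sum_v\sigma_v\sigma'_v+G\,\mathbb EA'^2$. Note that $|Y|\le CG/\lambda$.

Take two independent leaves, each in a uniformly random block. They lie in $j$ or more common non-root nodes with probability at most $2^{-j/2}$, because the blocks are at least halfway down the tree. The variable $G$ is at most a sum of four such numbers of common nodes. It therefore has an exponential tail, uniformly in $T$ and $Q$.

For nodes at or above the level of blocks, $\mathbb E\sigma_v=0$. The lower nodes contribute at most $4\lambda^{-2}\log_2\lambda$ to $\mathbb EG$. Consequently $\mathbb EY=O(\lambda^{-2})$. The inequality $e^Y\le1+Y+Y^2e^{|Y|}$ now gives $\mathbb EL^2=1+O(\lambda^{-2})$. Part (a) follows from $H^2\le\min(\chi^2,2\,\mathrm{TV})$ and the triangle inequality for $H$.

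For (b), the corresponding $\sigma$ is deterministic and has $O(\log\lambda)$ nonzero entries. Each costs $O(1/\lambda)$ in $H^2$. □

Let $P_0$ be the output law in this count model, and $P_1$ the law with one additional arrival in $Q_*$. The target lands in $Q_*$ with probability $1-o(1)$. Within a leaf its density varies by a factor of at most $(1+\eta)^2$, so its conditional law is within $2\eta$ of uniform. By Lemma 2(b), the output with the target is within $2\eta+o(1)$ of $P_1$ in TV. It remains to compare $P_1$ with $P_0$.

**Step 4: A random route.** Put

$$S_1=\sum_{d=2}^Rd\,(\kappa_{d,+}+\kappa_{d,-}),\qquad S_2=\sum_{d=2}^Rd^2(\kappa_{d,+}+\kappa_{d,-}).$$

Define a route $\gamma$, independent of $N$, that first goes from $Q_*$ to $Q_1^+$. From an index $j\le J-R$, it moves to index $j+d$ with relative sign $\pm$ with probability $d\kappa_{d,\pm}/S_1$. From a larger index it moves to the sink.

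Orient each edge toward its end of larger index, with $Q_*$ first and the sink last. Put $\tau_e=1$ if $e$ then points left, and $\tau_e=-1$ otherwise. Let

$$N'_e=N_e+\tau_e\mathbf 1\{e\in\gamma\}.$$

All $N_e$ are positive with probability $1-o(1)$, so we may ignore negative entries.

Jumps always go from left to right. Hence each edge of $\gamma$ raises $U-V$ by one in the cell it leaves, and lowers $U-V$ by one in the cell it enters. Compare the system with jump counts $N'$ to the system with jump counts $N$ and an additional arrival in $Q_*$. In each cell, the pairs $(U,V)$ differ by $(0,0)$ or $\pm(1,1)$. The sink is unobserved.

Given $N$ and $\gamma$, Lemma 2(a) bounds the squared Hellinger distance between the two systems by $O(\lambda)\cdot O(\lambda^{-2})=o(1)$. By post-processing,

$$D_\varepsilon(P_1,P_0)\le D_\varepsilon(N',N)+o(1).\tag{4}$$

**Step 5: The cost of the route.**

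**Lemma 3.** *We have $D_\varepsilon(N',N)\to\delta_{\mu_\eta}(\varepsilon)$, where $\mu_\eta^2=\pi^2\mu^2/(2\alpha\eta S_2)$.*

*Proof.* Define

$$\rho_e=\frac{N_e}{a_e}\quad\text{if }\tau_e=1,\qquad\rho_e=\frac{a_e}{(N_e+1)(1-e^{-a_e})}\quad\text{if }\tau_e=-1.$$

This is the density of $N_e+\tau_e$, conditioned to be nonnegative, relative to the law of $N_e$. So, up to $o(1)$ in TV, the law of $N'$ has density $W=\mathbb E_\gamma\prod_{e\in\gamma}\rho_e$.

The $\rho_e$ are independent with mean 1. On $|N_e-a_e|\le a_e/2$ we have

$$\rho_e-1=\tau_e\frac{N_e-a_e}{a_e}+O\Big(\frac{(N_e-a_e)^2}{a_e^2}+\frac1{a_e}\Big).$$

The complement contributes an exponentially small amount to the first four moments. Thus $\chi_e:=\mathrm{Var}\,\rho_e=(1+o(1))/a_e$ and $\mathbb E(\rho_e-1)^4=O(\lambda^{-2})$.

Let $\theta_e=P(e\in\gamma)$. For the route continued without stopping, let $\Gamma_j$ record the sign and overshoot of its first cell of index at least $j$. This is an irreducible aperiodic finite Markov chain that does not depend on $T$. For an edge leaving index $j\le J-R$, membership in $\gamma$ is determined by $(\Gamma_j,\Gamma_{j+1})$.

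The mean step is $S_2/S_1$. By symmetry, the probability of visiting a given cell of index $j$ therefore tends to $S_1/(2S_2)$ as $j\to\infty$. For an edge of type $(d,\pm)$ leaving that cell, $\theta_e\to d\kappa_{d,\pm}/(2S_2)$. There are two cells per index, and the boundedly many edges at the two ends contribute $O(1/\lambda)$. Hence

$$\sum_e\theta_e^2\chi_e=2J\sum_{d,\pm}\frac{d^2\kappa_{d,\pm}^2}{4S_2^2\,\alpha\lambda\kappa_{d,\pm}}+o(1)=\frac{J}{2\alpha\lambda S_2}+o(1)\to\mu_\eta^2.\tag{5}$$

Now let $\widetilde W=\prod_e(1+\theta_e(\rho_e-1))$, and let $\gamma'$ be an independent copy of $\gamma$. Independence across edges gives

$$\mathbb EW^2=\mathbb E\!\prod_{e\in\gamma\cap\gamma'}\!(1+\chi_e),\qquad\mathbb EW\widetilde W=\mathbb E\prod_{e\in\gamma}(1+\theta_e\chi_e),\qquad\mathbb E\widetilde W^2=\prod_e(1+\theta_e^2\chi_e).$$

The sums $\sum_{e\in\gamma\cap\gamma'}\chi_e$ and $\sum_{e\in\gamma}\theta_e\chi_e$ both have mean (5). Each has $O(\lambda)$ terms of size $O(1/\lambda)$, and so is bounded. Each has variance $O(1/\lambda)$, because covariances decay geometrically for $\Gamma$ and for a pair of independent copies of it. All three displayed quantities therefore tend to $e^{\mu_\eta^2}$. It follows that $\mathbb E(W-\widetilde W)^2\to0$.

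The variables $Y_e=\theta_e(\rho_e-1)$ are independent and centered, with $\sum\mathbb EY_e^2\to\mu_\eta^2$ and $\sum\mathbb EY_e^4\to0$. So $\max|Y_e|\to0$ and $\sum Y_e^2\to\mu_\eta^2$ in probability. By Lyapunov's theorem, $\sum Y_e$ tends in law to $\mathcal N(0,\mu_\eta^2)$. Expanding $\log\widetilde W$ shows that $\widetilde W$, and hence $W$, tends in law to $\exp(\mu_\eta Z-\mu_\eta^2/2)$ with $Z$ standard normal.

This limit is the likelihood ratio of $\mathcal N(\mu_\eta,1)$ to $\mathcal N(0,1)$. Since $W$ is bounded in $L^2$, both $\mathbb E(W-e^\varepsilon)_+$ and $\mathbb E(1-e^\varepsilon W)_+$ tend to $\delta_{\mu_\eta}(\varepsilon)$. □

**Step 6: The constant.** Combine Step 3, (4) and Lemma 3, and average over the conditioning. For every fixed $\eta$ this gives

$$\limsup_{T\to\infty}\ \sup_{X,t}\ D_\varepsilon(M(X+t),M(X))\le\delta_{\mu_\eta}(\varepsilon)+2\eta(1+e^\varepsilon).$$

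Let $\eta\to0$, so that $\alpha\to1$ and $\eta R\to\infty$. View $\eta S_2$ as the integral of a step function of $x=\eta d$. By (3) and Fatou's lemma,

$$\liminf_{\eta\to0}\eta S_2\ge\int_0^\infty\Big(\frac{x^2e^x}{(e^x-1)^2}+\frac{x^2e^x}{(e^x+1)^2}\Big)dx=\frac{\pi^2}3+\frac{\pi^2}6=\frac{\pi^2}2.$$

Thus $\limsup_{\eta\to0}\mu_\eta\le\mu$, which proves Theorem 3. □

## IV. Comparison with Existing Methods

Throughout this section, fix $\varepsilon>0$ and $0<\delta<1$, and define $\mu$ by $\delta_\mu(\varepsilon)=\delta$.

### A. Counters with a Trusted Curator

In continual counting, round $i\le n$ has a private bit $x_i$. The sum $x_1+\dots+x_i$ must be estimated in that round. Neighboring inputs differ in one bit.

**Corollary 1.** *With heartbeats, including a data-independent warm-up, Mechanism 1 gives an $(\varepsilon,\delta)$-differentially private continual counter for all large $n$. On every input and in every round, its mean squared error is at most $(1+o(1))\log^2n/(\pi^2\mu^2)$. Its expected maximum error is $O(\log^{3/2}n)$.*

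*Proof.* Fix $\mu'<\mu$. Put $\lambda=\log n/(\pi^2\mu'^2)$, $m=\lceil\sqrt\lambda\,\rceil$ and $T=nm/\lambda\le n$. Place heartbeats at the multiples of $1/\lambda$ in $[-T,T]$. Place an event at $im/\lambda$ whenever $x_i=1$.

Every such stream is $(\lambda,1)$-crowded. Since $\delta_{\mu'}(\varepsilon)<\delta$, Theorem 3 gives privacy for large $n$.

Also $X(I)\le\Lambda|I|+2$ with $\Lambda=\lambda(1+1/m)$. Apply Theorem 2 with $u=-T-1$ and $w=\lambda^{-1/3}$, and subtract the known number of heartbeats. The root mean squared error is at most $\sqrt{\Lambda\log(2T+2)}+O(\lambda^{2/3})$. Letting $\mu'\uparrow\mu$ slowly gives the first bound.

Each estimate is a sum of independent terms of size $O(\lambda^{1/3})$, with total variance $O(\log^2n)$. Bernstein's inequality and a union bound over the rounds give the second bound. □

The same proof with $m=1$ uses one or two empty messages per round, and doubles the bound on the mean squared error.

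A Gaussian matrix mechanism factors the query matrix as $A=BC$ and releases $B(Cx+z)$. The noise $z$ has independent Gaussian coordinates, with standard deviation equal to the largest column norm of $C$ divided by $\mu$. For running counts, the least mean squared error of such a mechanism, averaged over rounds, is (1) [13]. Corollary 1 attains this value.

For fixed $\varepsilon$ and sufficiently small fixed $\delta$, *every* private continual counter has worst-case mean squared error $\Omega(\log^2n)$ [13] and maximum error $\Omega(\log^{3/2}n)$ [1]. Both orders in Corollary 1 are therefore optimal. These lower bounds also apply to steady streams, since the streams in the proof are steady.

### B. Fake Events on Poisson Streams

Ding et al. [5] model unlabeled events as a Poisson process of known intensity. Running the clock at a speed proportional to that intensity makes the rate constant.

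**Corollary 2.** *Let $X$ be a Poisson process on $[-T,T]$ of rate $\lambda=\log T/(\pi^2\mu^2)$. With probability $1-o(1)$, the realized stream has both of the following properties under Mechanism 1, without heartbeats.*

1) *For every $t\in[0,T]$, we have $D_\varepsilon(M(X+t),M(X))\le\delta+o(1)$.*
2) *Every range in $[0,T]$ is estimated with mean squared error at most $(2+o(1))\log^2T/(\pi^2\mu^2)$.*

*Proof.* Fix $0<\eta<1$. The count in an interval of length $x$ lies in $(1\pm\eta)\lambda x$, except with probability $2e^{-\eta^2\lambda x/3}$. This is at most $T^{-3}$ once $x$ exceeds a constant. Take a union bound over such intervals with endpoints in $\mathbb Z\cup\{\pm T\}$. With probability $1-o(1)$, the stream is $((1-\eta)\lambda,\beta)$-crowded and $((1+\eta)\lambda,\beta)$-bounded for a constant $\beta=\beta(\eta,\mu)$.

Take $w=\lambda^{-1/3}$. A window of length $2w$ has at least $q=\eta\log T$ events with probability at most $(2e\lambda^{2/3}/q)^q$. This is smaller than any power of $1/T$. Covering time by such windows gives $X_w\le2\eta\log T$ for all ranges. Apply Theorems 2 and 3, and let $\eta\to0$ slowly. □

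For a range holding about $n=\lambda T$ events, the fake-event estimator of [5] has variance of order $n$. Corollary 2 gives order $\log^2n$. The privacy statements differ. Theirs is a pure guarantee relative to the prior, while ours is approximate and allows the adversary to know every other event.

Gaussian matrix mechanisms also pay the factor 2 for ranges. For $q$ queries on $n$ bits, their average squared error is at least $\|A\|_*^2/(qn\mu^2)$, where $\|A\|_*$ is the trace norm [17], [13]. For all $q=n(n+1)/2$ ranges, $A^\top A$ is $n+1$ times the inverse Dirichlet Laplacian of a path. The singular values of $A$ are thus $\sqrt{n+1}\big/\big(2\sin\frac{j\pi}{2n+2}\big)$ for $1\le j\le n$. The bound is then at least $2\log^2n/(\pi^2\mu^2)$.

### C. Laplace Perturbation of Timestamps

Consider streams with an event at each integer in $[-n,n]$, and one at $i-1/2$ whenever $x_i=1$, for $x\in\{0,1\}^n$. They are steady, so suitably scaled Pareto delays give mean squared error $O(\log^2n)$.

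**Theorem 4.** *Add independent Laplace noise of any scale $\sigma=\sigma(n)$ to these timestamps, and publish the unlabeled times up to $n$. If this is $(\varepsilon,\delta)$-differentially private in $x$, then every estimator has mean squared error $\Omega(n^{2/3})$ for some input and some running count.*

*Proof.* Sum the function $(1-|y|/n)_+$ over the published times. On the inputs $0$ and $(1,0,\dots,0)$, this statistic has variance at most $(2n+2)\cdot2\sigma^2/n^2$. Its two means differ by at least $1-(\sigma+1)/n$. If $\sigma\le c\sqrt n$, Chebyshev's inequality gives a test with error probability $O(c^2)$. Privacy therefore forces $\sigma>c\sqrt n$ for some $c=c(\varepsilon,\delta)>0$.

Now compare the input with ones at $1,\dots,k$ to the input with ones at $k+1,\dots,2k$. Their counts at time $k$ differ by $k$. One is obtained from the other by moving $k$ events a distance $k$. The Kullback–Leibler divergence between the outputs is thus at most $k^3/(2\sigma^2)$. This is at most $1/8$ for some $k=\Theta(n^{1/3})$. By Pinsker's inequality, every estimator errs by at least $k/2$ with probability at least $3/8$ on one of the two inputs. □

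## V. Related Work

Continual counting was introduced in [8], [3]. The constant in (1) is due to [10], [13], and recent lower bounds for general mechanisms appear in [1], [12]. These works assume a curator. We match their error in a weaker trust model and do not improve the central bounds.

Without a curator, the closest result is that of Tenenbaum, Kaplan, Mansour and Stemmer [21]. With $k$ concurrent shufflers they obtain error $\tilde O(k^{3/2}n^{1/(2k+1)})$. This becomes polylogarithmic when each user joins about $\log n$ coordinated batches. Our model has one continuous anonymous channel and no batches, and the error has the optimal order and the constant in (1). Ghazi et al. [11] use noisy sending times as an imperfect shuffler for a single aggregation.

Independent delays are used in stop-and-go mixes [15] and in Loopix [19]. Danezis [4] showed that exponential delays maximize an entropy measure of anonymity at a given mean latency. Those delays are meant to hide which message is which. Here they hide whether a message exists.

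The closest mathematical work concerns perturbed lattices. Holroyd and Soo [14] showed that deleting a point from a perturbed copy of $\mathbb Z$ is detectable when the perturbations have finite mean. Peres and Sly [18] showed that for symmetric stable perturbations, it is detectable with certainty exactly when the index is at least 1. Our delay has the critical Cauchy tail, and Theorem 3 says that detection needs a horizon exponential in $\lambda$.

We take two ideas from [18]: the dyadic chain of binomials in Theorem 1, and averaging a likelihood ratio over random paths. Roles are also a form of the mixture decompositions used in shuffling [2], [9], and binomial noise for privacy goes back to [7]. To our knowledge, the use of delays as a counter, the real-time estimator, the cancellation in Lemma 2 and the constant in Theorem 3 are new.

## VI. Conclusion

On a steady anonymous stream, independent Pareto delays hide the existence of an event and give counting error of optimal order. When the rate is asymptotically constant, they also match the leading constant of the best Gaussian matrix mechanism. Devices need no rounds, shared randomness or coordination.

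The results have limits. The horizon must be known, and the mean delay is infinite, although the median spans only $O(\log n)$ events. Mechanism 1 needs $\delta>0$, since every event may be published before $T$. The constant is asymptotic, and we do not claim that it is optimal among all $(\varepsilon,\delta)$-private mechanisms. Tight privacy accounting at practical horizons remains open.
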